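# Proving the Birth of Tygers in the Galerkin-Truncated Burgers' PDE at Finite-Time Blow-Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the inviscid Burgers' PDE is solved by keeping only the Fourier modes $|k|\le K$, spurious wave packets appear far from the forming shock. Ray, Frisch, Nazarenko and Matsumoto discovered them in 2011 and named them *tygers*. From simulations and heuristic approximations they predicted that, at the blow-up time, a tyger has amplitude $K^{-2/3}$ and width $K^{-1/3}$. We prove both laws for the full nonlinear scheme and generic smooth periodic data. Tygers are born exactly at the points of positive strain which move with the velocity of the singularity. We further show that all tygers share one universal envelope, and we give a closed formula for how the spurious energy is divided among them. The proof starts from a residual-based error bound of the kind used for neural surrogates near blow-up.

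## 1 Introduction

Fourier methods are a standard tool for searching for singularities in inviscid flows. They are extremely accurate while the solution is well resolved. A search for blow-up, however, has to be run until resolution is lost, so it matters how these methods first fail.

Ray, Frisch, Nazarenko and Matsumoto [13] found that the failure is not local. As the Burgers solution steepens, the truncated solution develops short-wave oscillations at distant points where the true solution is smooth. They attributed these tygers to a resonance between fluid particles and truncation waves. They also identified them as the first step towards the thermalization predicted by Lee [8]. To the best of our knowledge, neither the existence of tygers nor their scaling laws have been proved.

Our starting point comes from a different kind of solver. Kumar and Mukherjee [7] studied physics-informed neural networks for Burgers' PDE on time windows approaching a blow-up. Their one-dimensional bound controls the distance between a solution and an arbitrary surrogate by the residual. Its growth rate involves the gradient of only one of the two functions. This suits tygers well, because nothing useful is known in advance about the gradient of the oscillating numerical solution.

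*We carry such a bound through the blow-up time for the Fourier–Galerkin method, and then determine where the error goes and what shape it takes.*

**Notation.** We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, $\langle X\rangle=(1+|X|^2)^{1/2}$ and $\hat f(\xi)=\int f e^{-i\xi X}dX$. On a circle, $|x|$ is the distance to $0$. The projection on the modes $|k|\le K$ is $P_K$.

## 2 Informal Summary of Our Results

For real $u_0\in C^\infty(\mathbb T)$, let $v$ be the entropy solution of $v_t+vv_x=0$ with data $u_0$. The Galerkin solution $u_K$ has data $P_Ku_0$ and solves
$$\partial_tu_K+\partial_xP_K(u_K^2/2)=0.\tag{1}$$
It exists for all time because it conserves the $L^2$ norm. If $\bar v=P_K\bar v$ is any surrogate and $\mathcal R$ is its residual in (1), integration by parts gives
$$\frac{d}{dt}\|u_K-\bar v\|_{L^2}\le\tfrac12\|\bar v_x\|_{L^\infty}\|u_K-\bar v\|_{L^2}+\|\mathcal R\|_{L^2}.\tag{2}$$

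In Theorem 4.1 we use (2) to show that the $L^2$ error at blow-up is $O(K^{-5/6})$. We also show that this error concentrates where the velocity is within $O(K^{-1/3})$ of the velocity of the singularity.

Theorem 4.2 identifies the error away from the singularity. Compression at the singularity pushes energy towards the wavenumber $K$, which it cannot cross. The energy re-emerges at the points which have the same velocity and at which the flow is stretching. We prove that this transfer is nonzero, and that its rescaled rate does not depend on $u_0$.

## 3 Related Works

The closest work is [13], and the resonance picture, the role of positive strain and the two exponents are all due to it. Its analysis linearizes the error equation and freezes the background at the blow-up time. We borrow the freezing, but control the resulting errors. Later studies treat the onset of thermalization [16], early-time tygers [12] and the removal of tygers [10, 11], by numerical and formal methods.

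On the rigorous side, Bardos and Tadmor [1] proved spectral convergence of (1) while $v$ is smooth. It is also known that the method fails to converge strongly to the entropy solution after the shock has formed [15, 1]. These results do not describe the transition between the two regimes.

Inequality (2) belongs to the relative entropy method of Dafermos [4] and DiPerna [5]. Its use for neural surrogates is developed in [9, 7]. The cubic structure of the singularity and its spectrum are classical [6]. Universal local profiles at this singularity are known for viscous [2] and KdV [3] regularizations. Our treatment of the cutoff uses Wiener–Hopf factorization, in the spirit of Rosenblum's spectral theory of Toeplitz operators [14].

### 3.1 Why the Existing Error Bounds Do Not Reach the Blow-Up Time

The bound in [1] involves norms of $v$ which diverge at blow-up. The bound in [7] is exponential in the largest gradient, which is of order $K^{2/3}$ at the resolution limit. We instead apply (2) to a smoothed copy of $v$ and integrate its gradient in time. The growth factor is then only a power of the time to blow-up, and the residual decays faster than every such power. An $L^2$ upper bound cannot locate the error or show that it is present, so those conclusions need separate arguments.

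## 4 Results

We make two generic assumptions.

- **(G1)** $u_0'$ attains its minimum at a single point $a_*$, and $u_0'''(a_*)>0$.
- **(G2)** $u_0(a_*)$ is a regular value of $u_0$.

The gradient blows up after time $t_*=-1/u_0'(a_*)$. Both Burgers' PDE and (1) are invariant under translations, Galilean shifts and $u\mapsto\kappa u(x,\kappa t)$. Taking $\kappa^3=t_*^4u_0'''(a_*)/6$, we arrange that the initial time is $t_0<0$ and that blow-up occurs at $(x,t)=(0,0)$ with velocity $0$. Near that point the method of characteristics gives
$$x=tv-v^3+v^4\gamma(v),\qquad\gamma\text{ smooth}.\tag{3}$$

Let $b=v(\cdot,0)$. We call its zeros other than $0$ the *resonant points*. By (G2) they are simple, and can be listed as
$$0<x_1<y_1<\dots<y_{n-1}<x_n<2\pi,\qquad s_j:=b'(x_j)>0,\quad b'(y_i)<0,$$
with $n\ge1$.

### 4.1 Error Bounds Through the Blow-Up Time

**Theorem 4.1.** *Assume (G1) and (G2), and fix $T_1,N\ge0$. There is a constant $C$ such that, for all large $K$, all $t_0\le t\le T_1K^{-2/3}$ and all $L\ge1$,*
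$$\|u_K-v\|_{L^2}\le CK^{-5/6}(1+K^{2/3}|t|)^{-N},\tag{4}$$
$$|u_K-v|(x,t)\le CK^{-2/3}(K^{-1}+|x|)^{-1/3},\tag{5}$$
$$\int_{\{|b|\ge LK^{-1/3}\}}|u_K-v|^2dx\le CK^{-5/3}L^{-1}.\tag{6}$$

The proof is in Appendix A.2.

### 4.2 The Universal Tyger

Define
$$p_j=\frac{\prod_{i=1}^{n-1}\left(\cot\frac{x_j}2-\cot\frac{y_i}2\right)}{\prod_{k\ne j}\left(\cot\frac{x_j}2-\cot\frac{x_k}2\right)}.$$
Interlacing gives $p_j>0$, and Lagrange interpolation gives $\sum_jp_j=1$.

**Theorem 4.2.** *There are a continuous function $U_\infty:\mathbb R^2\to\mathbb R$ and a locally bounded measurable function $\alpha:\mathbb R\to\mathbb C$, both independent of $u_0$, with the following properties. The function $\alpha$ decays faster than every power at $-\infty$, and*
$$\mathcal E(T):=4\pi\int_{-\infty}^T|\alpha(S)|^2dS>0\quad\text{for every }T.\tag{7}$$
*Put $\Psi(Y,T)=\int_{-\infty}^Te^{iY(T-S)}\alpha(S)\,dS$. Let $u_0$ satisfy (G1) and (G2), fix $T\in\mathbb R$ and a small $r>0$, and set $t=TK^{-2/3}$. Then as $K\to\infty$:*

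*(i) $K^{1/3}u_K(X/K,t)\to U_\infty(X,T)$ locally uniformly in $X$.*

*(ii) Uniformly for $r\le x\le2\pi-r$,*
$$K^{2/3}(u_K-v)(x,t)=2\operatorname{Re}\Big[e^{-iKx}\sum_{j=1}^nc_j\,\Psi\big(s_jK^{1/3}(x-x_j),T\big)\Big]+o(1),$$
*where the constants $c_j$ are given by (22) and satisfy $|c_j|^2=s_jp_j$.*

*(iii) $K^{5/3}\int_{|x-x_j|<r}|u_K-v|^2dx\to p_j\,\mathcal E(T)$.*

The proof is in Appendix A.3.

*Firstly,* (7) implies $\Psi(\cdot,T)\not\equiv0$. Taking $T=0$ in (ii) therefore proves the amplitude and width laws of [13]. It also shows that the powers of $K$ in (4) and (5) are sharp.

*Secondly,* every resonant point of positive strain carries a tyger. At the points $y_i$ of negative strain, the error is $o(K^{-2/3})$.

*Lastly,* the energy fractions $p_j$ depend only on the positions of the resonant points. They do not depend on the strains.

### 4.3 The Single-Mode Test Case

The basic example of [13] is $u_0=\sin x$. In the original variables it blows up at $x=\pi$, $t=1$. Its only resonant point is $x=0$, with strain $1/2$, and $\kappa=6^{-1/3}$. Theorem 4.2 gives
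$$\max_{|x|\le1}|u_K-v|(x,1)\sim\sqrt2\,6^{1/6}\,\|\Psi(\cdot,0)\|_{L^\infty}\,K^{-2/3}.$$
The exponent is the one measured in [13]. We have not evaluated the constant numerically.

## 5 Conclusion

A residual bound carried through the blow-up time, together with a factorization at the spectral cutoff, determines the birth of tygers to leading order. Our results cover times up to $O(K^{-2/3})$ after blow-up. They do not address the later spreading and thermalization, or the tygers observed for the Euler equations. A natural next step is to find the behaviour of $\alpha(T)$ as $T\to+\infty$.

## Appendix A. Proofs for the Main Theorems

Put $\delta=K^{-1/3}$, $X=Kx$ and $T=\delta^{-2}t$. Then $X\in\mathbb R/2\pi K\mathbb Z$ and $T_K\le T\le T_1$, where $T_K=\delta^{-2}t_0$. We write $\|\cdot\|$ for the $L^2(dX)$ norm, and set
$$D=-i\partial_X,\quad P=1_{[-1,1]}(D),\quad\Pi=1_{[0,\infty)}(D),\quad\tau=1+T_1-T,\quad\omega=\langle X\rangle^{2/3}.$$
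The function $U=\delta^{-1}u_K$ solves $U_T+\partial_XP(U^2/2)=0$. Constants never depend on $K$, and $O(\tau^{-\infty})$ means $O(\tau^{-N})$ for every $N$.

### A.1 Useful Lemmas

A multiplier $\mu(D)$ has kernel $(2\pi K)^{-1}\sum_{\xi\in\mathbb Z/K}\mu(\xi)e^{i\xi X}$. If $\mu$ is integrable and of bounded variation, summation by parts bounds this kernel by $C\langle X\rangle^{-1}$.

Call such a $\mu$ *tame* if it is also Lipschitz and $\mu'$ has bounded variation. A second summation by parts then gives the bound $C\langle X\rangle^{-2}$. Hence, for $0\le s\le2/3$, tame multipliers map $\langle X\rangle^{-s}L^2$ boundedly into $\langle X\rangle^{-s}(L^2\cap L^\infty)$.

Fix $\chi\in C_c^\infty(\mathbb R\times(-1,\infty))$ equal to $1$ near $\{0\le T\le T_1,\ |X|\le T^{3/2}\}$. Outside this set, let $B$ be the unique real root of $X=TB-B^3$. Define
$$V=(1-\chi)\delta^{-1}v,\qquad V_\infty=(1-\chi)B,\qquad f=V_T+VV_X,\qquad q=(1-P)V.$$

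**Lemma A.1.** *We have $V(0,T)=0$ and*
$$|\partial_X^k\partial_T^jV|\le C_{jk}(\tau^{3/2}+|X|)^{1/3-k-2j/3}.\tag{8}$$
*The function $\chi\delta^{-1}v$ and all derivatives of $f$ are bounded and supported in $\operatorname{supp}\chi$. Moreover*
$$\langle X\rangle|\partial_X^k\partial_T^jq|+\langle X\rangle^2|(1+\partial_X^2)q|=O(\tau^{-\infty}).\tag{9}$$
*As $K\to\infty$, the functions $V,f,q$ converge in $C^\infty_{\rm loc}$ to the corresponding functions built from $V_\infty$.*

*Proof.* Every value of the entropy solution is carried by a characteristic. So near the origin (3) holds, and it gives $|v|\le C\varrho$ with $\varrho=(|t|^3+x^2)^{1/6}$.

Rescale $(x,t,v)$ by $(\varrho^3,\varrho^2,\varrho)$. Equation (3) becomes a smooth $O(\varrho)$ perturbation of the cubic. Outside the wedge $\{t>0,\ |x|<t^{3/2}\}$, the cubic has exactly one real root, and that root is simple. The implicit function theorem gives (8) near the origin. The same rescaling with $\delta$ in place of $\varrho$ gives $V\to V_\infty$. Away from the origin $v$ is smooth, which gives (8) there.

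The line $x=0$ is a characteristic for $t\le0$, and $\chi(0,T)=1$ for $T\ge0$. Thus $V(0,T)=0$.

Finally, write $q=\mu(D)\partial_X^{2l}V$ with $\mu=1_{|\xi|>1}(i\xi)^{-2l}$. For large $l$, the symbol $\xi^k\mu$ is integrable and of bounded variation, and $(1-\xi^2)\mu$ is tame. Also $|\partial_X^{2l}\partial_T^jV|\le C\tau^{-N}\langle X\rangle^{-4}$. The kernel bounds give (9), and dominated convergence gives the limit of $q$. ∎

**Lemma A.2.** *If $\mu$ is tame, then $\|\omega[\mu(D),V]w\|\le C\|w\|$.*

*Proof.* The commutator has kernel $k(X-X')(V(X')-V(X))$, where $k$ is the kernel of $\mu(D)$. Put $\varsigma(X)=K\sin(X/K)$ and write
$$V(X')-V(X)=-V_X(X)\,\varsigma(X-X')+e(X,X').$$
The symbol of the kernel $\varsigma k$ is a difference quotient of $\mu$, so it is bounded. Since $\omega|V_X|\le C$, the first term satisfies the claimed bound.

If $|X-X'|\le\langle X\rangle/2$, Taylor's formula gives $|e|\le C\langle X\rangle^{-5/3}|X-X'|^2$. Otherwise $|X-X'|$ is comparable to $\langle X\rangle+\langle X'\rangle$, and $|V(X)-V(X')|\le C|X-X'|^{1/3}$. In both cases
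$$\omega(X)\,|k(X-X')\,e(X,X')|\le\frac{C}{\langle X\rangle+\langle X'\rangle}.$$
This kernel is bounded on $L^2$ by Hilbert's inequality. ∎

We next factorize the velocity at the blow-up time. With $z$ running over the resonant points, put
$$b_0(x)=-\Big(2\sin\frac x2\Big)^{1/3}\prod_z\frac{\sin((z-x)/2)}{\sin(z/2)}.$$
By (3), $b$ is a smooth function of $x^{1/3}$ near $0$. So $b/b_0$ is positive on $\mathbb T$ and equals $1$ at $0$, and its $k$-th derivative is $O(|x|^{1/3-k})$ for $k\ge1$.

Let $\Omega$ be the outer function with $|\Omega|^2=b/b_0$ and $\Omega=1$ at $x=0$. It is Hölder continuous, and smooth away from $0$. Splitting the conjugate-function integral at distance $|x|/2$ from $x$ gives $|\Omega'|\le C/|x|$. Define
$$\eta_0=1+K(1-e^{ix}),\qquad\eta_z=\frac{1+\delta-e^{i(x-z)}}{1+\delta-e^{-iz}},$$
$$A_+=\eta_0^{-1/3}\,\Omega\prod_j\eta_{x_j},\qquad A_-=i\,\overline{\eta_0^{2/3}\,\Omega\prod\nolimits_i\eta_{y_i}},\qquad A=A_+A_-.$$
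The functions $A_+^{\pm1}$ have only frequencies $\ge0$, and $A_-^{\pm1}$ have only frequencies $\le0$.

Let $b_\pm$ be given by the same formulas, with $\eta_0$ replaced by $1-e^{ix}$ and with $\delta=0$. In that case $\eta_z=e^{ix/2}\sin((z-x)/2)/\sin(z/2)$, so $b_+b_-=|\Omega|^2b_0=b$.

**Lemma A.3.** *We have $|A-V|\le C\tau$. Suppose $\phi=\Pi\phi$, and put $F=\Pi(A\phi)$ and $g=A\phi-F$. Then*
$$A_+\phi=\Pi(F/A_-),\qquad\frac{g}{A_-}(X)=\frac1{2\pi}\int\frac{A_-^{-1}(X')-A_-^{-1}(X)}{K(1-e^{i(x-x')})}F(X')\,dX',\tag{10}$$
*and for $L\ge1$,*
$$\int_{\{|b|\ge L\delta\}}|\phi|^2dX\le C\|F\|^2/L.\tag{11}$$

*Proof.* We have $\eta_0^{-1/3}\bar\eta_0^{2/3}=\bar\eta_0|\eta_0|^{-2/3}$, which is a $\frac13$-Hölder function of $\eta_0$. Each $\eta_z$ is within $O(\delta)$ of its value at $\delta=0$. Thus $|A-\delta^{-1}b|\le C$, and comparing moduli gives $|A|\ge c\delta^{-1}|b|$. Since $|V_T|\le C$ and $V(\cdot,0)-\delta^{-1}b$ is bounded, $|A-V|\le C\tau$.

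In the identity $A_+\phi=F/A_-+g/A_-$, the left side has frequencies $\ge0$ and the last term has frequencies $<0$. Applying $\Pi$ gives the first formula in (10). Applying $1-\Pi$, and using $(1-\Pi)F=0$ to desingularize its kernel, gives the second.

Let $d(X)$ be the distance to $\{0,Ky_1,\dots,Ky_{n-1}\}$. The definitions give $|\partial_X\log A_-|\le C/d$ and
$$|A_-|\asymp\langle X\rangle^{2/3}\prod_i(\delta+|x-y_i|).$$
It follows that $\|A_-^{-1}\|\le C$, and then that $d^{1/2}|A_-^{-1}|\le C$. Split the integral in (10) at $|X-X'|=d/2$. The Cauchy–Schwarz inequality yields $|g/A_-|\le C\|F\|/d$. Therefore
$$|\phi|\le\frac{|F|}{|A|}+\frac{C\|F\|}{d\,|A_+|}.$$

On $\{|b|\ge L\delta\}$, the first term has norm at most $C\|F\|/L$. In the part of this set near $x=0$, we have $|X|\ge cL^3$ and $1/(d|A_+|)\le C|X|^{-2/3}$. In the remaining part, $1/(d|A_+|)\le CK^{-2/3}/\min_z|x-z|$ and $\min_z|x-z|\ge cL\delta$. Both bounds have square integral $O(1/L)$ in $X$. ∎

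### A.2 Proof of Theorem 4.1

Put $W=U-PV$ and $E=U-V=W-q$. Then $W(T_K)=0$ and
$$W_T+\partial_XP(VE+E^2/2)=-Pf.\tag{12}$$
Since $u_K-v=\delta(E-\chi\delta^{-1}v)$, it suffices to estimate $E$.

**Step 1: the residual bound.** The surrogate $\bar V=PV$ has residual
$$\mathcal R=Pf-\partial_XP(Vq-q^2/2).$$
By Lemma A.1, $|Vq|\le O(\tau^{-\infty})\langle X\rangle^{-2/3}$, and the same holds for its time derivative. Hence $\|\mathcal R\|+\|\mathcal R_T\|=O(\tau^{-\infty})$. Also $|\bar V_X|\le C/\tau$. So (2) and Grönwall's inequality give
$$\|W(T)\|\le\int_{T_K}^T\Big(\frac{\tau(S)}{\tau(T)}\Big)^C\|\mathcal R(S)\|\,dS=O(\tau^{-\infty}).\tag{13}$$
This proves (4). Bernstein's inequality gives $\|E\|_{W^{1,\infty}}=O(\tau^{-\infty})$, and therefore $|U_X|\le C/\tau$.

The derivative $\dot W=W_T$ solves
$$\dot W_T+\partial_XP(U\dot W)=-\mathcal R_T-\partial_XP(\bar V_TW),\qquad\dot W(T_K)=-\mathcal R(T_K).$$
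The same energy estimate gives $\|W_T\|=O(\tau^{-\infty})$.

**Step 2: far from the singularity, the error oscillates at the cutoff.** Let $M=(1-D^2)P$ and $Z=(1+\partial_X^2)W=ME$. Applying $M$ to (12) gives
$$Z_T+VZ_X=-[\partial_XM,V]E-\tfrac12\partial_XM(E^2)-Mf.$$
The multipliers $M$ and $\partial_XM$ are tame. So the first and last terms on the right are $O(\tau^{-\infty})$ in $\omega^{-1}L^2$, by Lemmas A.1 and A.2.

For the quadratic term, put $Z'=(1+\partial_X^2)E$ and use the identity
$$(4+\partial_X^2)\,\partial_X(E^2)=4E_XZ'+2\partial_X(EZ').$$
Both $M(4-D^2)^{-1}$ and $\partial_XM(4-D^2)^{-1}$ are tame. With (9) this gives
$$\|\omega\,\partial_XM(E^2)\|\le C\|E\|_{W^{1,\infty}}\|\omega Z'\|\le O(\tau^{-\infty})(1+\|\omega Z\|).$$

Since $V(0,T)=0$, we have $|V|\le C|X|/\tau$, and so $|(V\omega^2)_X|\le C\omega^2/\tau$. Testing the equation with $\omega^2Z$ and applying Grönwall's inequality gives $\|\omega Z\|=O(\tau^{-\infty})$.

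Fix a real $m\in C_c^\infty((-3/2,-1/2))$ equal to $1$ near $-1$. Define the envelopes
$$\phi=e^{iX}m(D)W,\qquad\phi^\sharp=e^{iX}m(D)|D|^{-1}W.$$
Both have only frequencies $\ge0$. Up to a factor $e^{iX}$, each of the three functions below is a smooth compactly supported multiplier applied to $Z$. Therefore
$$W-2\operatorname{Re}(e^{-iX}\phi),\quad\phi_X,\quad\phi^\sharp-\phi\qquad\text{are }O(\tau^{-\infty})\text{ in }\omega^{-1}(L^2\cap L^\infty).\tag{14}$$

On an interval $I$ we have $|\phi|^2\le|I|^{-1}\|\phi\|_{L^2(I)}^2+2\|\phi\|_{L^2(I)}\|\phi_X\|_{L^2(I)}$. Taking $I$ dyadic gives $|\phi|+|E|\le O(\tau^{-\infty})\langle X\rangle^{-1/3}$. This proves (5).

**Step 3: resonance.** Apply $e^{iX}m(D)|D|^{-1}$ to (12). The result is the exact equation
$$\phi^\sharp_T=i\,\Pi(V\phi+\rho),\tag{15}$$
where
$$\rho=e^{iX}\Big\{[m(D),V]E-Vm(D)q+\tfrac12m(D)E^2+i\,m(D)|D|^{-1}f\Big\}.$$
Lemma A.2, the bound (9) and the pointwise bound on $E$ give
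$$\|\langle X\rangle^{1/8}\rho\|=O(\tau^{-\infty}).\tag{16}$$
By (15) and the bound on $W_T$, the function $F=\Pi(A\phi)$ satisfies $\|F\|=O(\tau^{-\infty})$. Now (11), (14) and (9) give (6). ∎

### A.3 Proof of Theorem 4.2

To take limits, we regard functions on growing circles as functions on growing intervals, and we periodize Schwartz test functions. Test functions whose Fourier transforms vanish near $0$ are dense in $L^2(\mathbb R)$. Hence $\Pi$ commutes with weak $L^2$ limits.

**Step 1: the limit at the singularity.** By Step 1 of A.2 and Bernstein's inequality, $W$ converges locally uniformly along a subsequence, together with its $X$-derivatives. The limit $W_\infty$ has spectrum in $[-1,1]$. It is locally Lipschitz in $T$ with values in $L^2$, and $\|W_\infty\|=O(\tau^{-\infty})$. It satisfies the limit of (12) on the frequencies $|\xi|<1$. Its envelopes $\Phi,\Phi^\sharp$ satisfy (14), and they satisfy (15) on the frequencies $\xi>0$.

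Locally uniformly,
$$A_+\to(1-iX)^{-1/3},\qquad A_-\to i(1+iX)^{2/3}.$$
Fix $T$, and let $F_\infty$ be any weak limit of $F$. By (10),
$$\Phi=(1-iX)^{1/3}\,\Pi G,\qquad G=-i(1+iX)^{-2/3}F_\infty.$$
Here $\hat G\in H^{2/3}(\mathbb R)$, so we can define
$$\alpha(T)=\frac{\hat G(0)}{2\pi}=\frac1{2\pi}\int G\,dX=O(\tau^{-\infty}).\tag{17}$$

The function $\hat G-\hat G(0)e^{-\xi}$ on $\xi>0$ has zero trace at $0$. Its extension by zero therefore lies in $H^{2/3}(\mathbb R)$. This says that $\Pi G-\alpha(1-iX)^{-1}\in\omega^{-1}L^2$. Hence
$$\Phi-\alpha\,(1-iX)^{-2/3}\in\langle X\rangle^{-1/3}L^2.\tag{18}$$
Since $(1-iX)^{-2/3}$ is not in this space, $\alpha(T)$ is determined by $W_\infty(T)$. In particular it does not depend on the choice of $F_\infty$.

**Step 2: the limit is unique.** Let $\Delta$ be the difference of two such limits, possibly arising from different $u_0$. Let $\beta$ be the difference of their functions $\alpha$. For almost every $T$,
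$$\Delta_T+\partial_X(a\Delta)=0\quad\text{on }|\xi|<1,\qquad a=V_\infty+\tfrac12(E^{(1)}_\infty+E^{(2)}_\infty).$$
Here $|a_X|\le C/\tau$, and $a-i(1-iX)^{-1/3}(1+iX)^{2/3}$ is bounded in $X$. Put
$$\Theta=m(D)\big[e^{-iX}(1-iX)^{-2/3}\big],\qquad\Xi=e^{-iX}(1+iX)^{-1/3},\qquad J=2\operatorname{Re}(\beta\,\Xi).$$
The function $\Theta$ differs from $e^{-iX}(1-iX)^{-2/3}$ by a Schwartz function with spectrum in $(-1,\infty)$. The spectrum of $\Xi$ lies in $(-\infty,-1]$.

By (14) and (18), $\Delta=2\operatorname{Re}(\beta\Theta)+\Delta_0$, where $\Delta_0\in\langle X\rangle^{-1/3}L^2$ has spectrum in $[-1,1]$. Moreover,
$$-ia(1-iX)^{-2/3}+(1+iX)^{-1/3}\in L^2.$$
Hence $\Delta_T+\partial_X(a\Delta)+J$ belongs to $L^2$. It vanishes on the frequencies $|\xi|<1$, so it is orthogonal to $\Delta$.

Insert an even cutoff $\zeta_L=\zeta(X/L)$, with $\zeta=1$ near $0$, and integrate by parts. Since $a\zeta_L'\to0$ uniformly,
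$$-\tfrac12\frac d{dT}\|\Delta\|^2=\tfrac12\int a_X\Delta^2+\lim_{L\to\infty}\int\zeta_LJ\Delta.$$
The last limit has three contributions.

- We have $\int J\Delta_0=0$. Indeed $\langle X\rangle^{-1/3}J\in L^2$, and $\Delta_0$ is a limit in $\langle X\rangle^{-1/3}L^2$ of functions with Fourier transform in $C_c^\infty(-1,1)$.
- We have $\int\zeta_L\Xi\Theta\to0$, because $\Xi\Theta$ has spectrum in $(-\infty,-3/2]$.
- We have $\int\zeta_L\Xi\bar\Theta=\int\zeta_L(1+iX)^{-1}dX+o(1)\to\pi$.

Consequently
$$\frac d{dT}\|\Delta\|^2=-\int a_X\Delta^2-4\pi|\beta|^2\le\frac C\tau\|\Delta\|^2.\tag{19}$$
Since $\|\Delta\|=O(\tau^{-\infty})$, integrating from $-\infty$ gives $\Delta=0$.

So the whole sequence converges, and $W_\infty$ and $\alpha$ do not depend on $u_0$. This proves (i), with $U_\infty=V_\infty-q_\infty+W_\infty$.

**Step 3: the limit at a resonant point $z$.** For a function $w(X)$, write
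$$w_z(Y)=\delta^{-1}w(Kz+\delta^{-2}Y).$$
This rescaling preserves the $L^2$ norm and corresponds to $x=z+\delta Y$.

By (14), $\phi_z$ is bounded in $H^1_{\rm loc}$. It is also uniformly Lipschitz in $T$ with values in $L^2$. Along a subsequence it therefore converges locally uniformly to some $\Phi_z=\Pi\Phi_z$, which is $O(\tau^{-\infty})$ in $L^2\cap L^\infty$. By (14) and (16), $\phi_z^\sharp-\phi_z$ and $\rho_z$ tend weakly to zero. As functions of $Y$, the coefficients $V$ and $A$ are $O(\langle Y\rangle)$ for bounded $T$, and $V\to b'(z)Y$.

*Negative strain.* Let $z=y_i$. Testing (15) with functions of positive spectrum gives
$$\partial_T\hat\Phi_z+b'(z)\,\partial_\xi\hat\Phi_z=0\quad\text{for }\xi>0.$$
Since $b'(z)<0$, backward characteristics stay in $\xi>0$. Thus $\|\Phi_z(T)\|\le\|\Phi_z(S)\|$ for $S<T$. Letting $S\to-\infty$ gives $\Phi_z=0$. Testing $F=\Pi(A\phi)$ in the same way then gives $F_z\rightharpoonup0$.

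*Positive strain.* Let $z=x_j$. With $g=A\phi-F$, rewrite (15) as
$$\phi_T^\sharp=iV\phi-ig+i\Pi\rho-i(1-\Pi)\big((V-A)\phi\big).\tag{20}$$
Here $A\to s_j(Y+i)$, so $V-A$ converges boundedly to a constant. After rescaling, the last two terms of (20) therefore tend weakly to zero.

To find the limit of $g_z$, multiply the second formula in (10) by $K$ and take $x=x_j+\delta Y$. We split the integral using small fixed neighbourhoods of $x'=0$ and $x'=y_i$.

- Outside these neighbourhoods the factor multiplying $F$ is $O(K^{-2/3})$. Its $L^2(dX')$ norm is $O(K^{-1/6})$, so this part vanishes in the limit. The term $A_-^{-1}(X)$ inside the neighbourhoods vanishes for the same reason.
- Near $y_i$, the rescaled function $A_-^{-1}$ converges in $L^2$, being dominated by $C\langle Y'\rangle^{-1}$. This part vanishes because $F_{y_i}\rightharpoonup0$.
- Near $0$, $A_-^{-1}$ converges in $L^2$, being dominated by $C\langle X'\rangle^{-2/3}$. By (17), this part tends to $\alpha(T)/(1-e^{ix_j})$.

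At $x=x_j+\delta Y$ we also have $K^{-2/3}A_-\to b_-(x_j)$. Hence
$$g_z\to\frac{b_-(x_j)}{1-e^{ix_j}}\,\alpha(T)$$
pointwise and locally boundedly. In particular $\alpha$ is measurable. The limit of (20) is
$$\partial_T\Phi_z-is_jY\Phi_z=c_j\,\alpha(T),\tag{21}$$
where
$$c_j=-\frac{i\,b_-(x_j)}{1-e^{ix_j}}.\tag{22}$$
Integrating (21) from $-\infty$ gives $\Phi_z=c_j\Psi(s_jY,T)$, whatever the subsequence.

To compute $|c_j|$, use $|b_-|^2=|b|\,|b_-/b_+|$, in which $\Omega$ cancels from the quotient. With $\delta=0$, we have $|b/\eta_{x_j}|\to s_j|1-e^{ix_j}|$ as $x\to x_j$. Therefore
$$|c_j|^2=s_j\,\frac{\prod_i|\eta_{y_i}(x_j)|}{\prod_{k\ne j}|\eta_{x_k}(x_j)|}=s_jp_j.$$

*Conclusion of (ii) and (iii).* For $|x|\ge r$, (14) and (9) give
$$K^{2/3}(u_K-v)=2\operatorname{Re}(e^{-iKx}\delta^{-1}\phi)+O(\delta).$$
On $\{|x|\ge r,\ |b|\ge L\delta\}$ with $L$ large, (11), (14) and the Sobolev inequality on $x$-intervals of length $\delta$ give $\delta^{-1}|\phi|\le CL^{-1/4}$. Also $\Psi(Y,T)\to0$ as $|Y|\to\infty$. Together with the local limits, this proves (ii).

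By (6), the energy near $x_j$ converges to $2\int|\Phi_{x_j}|^2dY$, after averaging the rapid oscillation. By Plancherel's theorem this equals $p_j\mathcal E(T)$, which proves (iii).

Statements (i) and (ii) determine $U_\infty$ and $\Psi$ from $u_K$ and $v$ alone. So $U_\infty$, and $\alpha$ up to a null set, do not depend on $\chi$ or $T_1$. They are thus defined for all $T$.

**Step 4: the tyger is not zero.** Suppose that (7) fails, so that $\alpha=0$ almost everywhere on some half-line $(-\infty,T_0]$. We derive a contradiction as $T\to-\infty$. In that regime $V_\infty=B$ and $f_\infty=0$, and we drop the subscript $\infty$. Put
$$\lambda=(|T|/3)^{1/2},\qquad\Lambda=\lambda^3,\qquad\sigma=X/\Lambda,\qquad\varepsilon=\Lambda^{-2/3}e^{-2\Lambda}.$$
Then $B=\lambda B_1(\sigma)$, where $\sigma=-3B_1-B_1^3$. Also $\Lambda_T=-\lambda/2$ and $\varepsilon_T=(1+o(1))\lambda\varepsilon$.

*The size of the source.* Changing variables from $X$ to $B$ in the Fourier integral of $B_X$ gives, for $\xi\ne0$,
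$$\hat B(\xi)=\frac{2\pi i}{\xi}\,(3|\xi|)^{-1/3}\operatorname{Ai}\big((3\Lambda|\xi|)^{2/3}\big).$$
The modulus decreases in $|\xi|$. For $|\xi|\ge1$ it is asymptotic to a positive constant times $\Lambda^{-1/6}|\xi|^{-3/2}e^{-2\Lambda|\xi|}$.

Let $Q=e^{iX}m(D)q$, which has only frequencies $\le0$. We bound $q$ and $Q$ using the integral and the total variation of their Fourier transforms. With dominated convergence, this gives
$$|q|+|Q|\le C\varepsilon\Lambda^{-1/2}\langle\sigma\rangle^{-1},\qquad\varepsilon^{-1}\Lambda^{1/2}Q\to\frac{c_0}{2+i\sigma}\quad\text{for fixed }\sigma,\tag{23}$$
where $c_0\ne0$.

In particular $\|Bq-q^2/2\|\le C\lambda\varepsilon$. In (13) we bound $\|\mathcal R\|$ by $\|Vq-q^2/2\|$ and let $K\to\infty$, using (9) for domination. The result is
$$\|W\|\le C\varepsilon.\tag{24}$$
Since $\|[m(D),B]E\|\le C\|B_X\|_{L^\infty}\|E\|$, we obtain $\rho=-BQ+o(\varepsilon)$ in $L^2$.

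*A test function.* Both $1-iB_1$ and $(1+i\sigma)\langle\sigma\rangle^{-2/3}$ have positive real part. The difference $h$ of their logarithms satisfies $h^{(k)}=O(\langle\sigma\rangle^{-1/3-k})$. So $h$ and $\sigma h'$ lie in $W^{1,4}(\mathbb R)$.

The Riesz projections therefore split $h=h_++h_-$, where $h_\pm$ are bounded and analytic in the upper and lower half-planes respectively, and $|h_\pm'|\le C\langle\sigma\rangle^{-1}$. Put
$$\theta_+=(1-i\sigma)^{-1/3}e^{h_+},\qquad\theta_-=(1+i\sigma)^{-2/3}e^{-h_-}.$$
Then $(1-iB_1)\theta_-=\theta_+$, and $\theta_+$ has no zeros in the upper half-plane.

The function $\theta=\Lambda^{-1/2}\theta_-(X/\Lambda)$ has only frequencies $\le0$, and its $L^2$ norm is constant. It satisfies $\|\theta_T\|+\|\theta_X\|=o(1)$ and
$$iB\theta=\lambda\theta-\lambda\Lambda^{-1/2}\theta_+.\tag{25}$$

*The contradiction.* Let $I(T)=\int\Phi^\sharp\theta\,dX$. By (24), $|I|\le C\varepsilon$. Since $\alpha=0$, (18) shows that $B\Phi\in L^2$ for almost every $T$. We may therefore test (15) with $\theta$, which gives
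$$I_T=\int iB\theta\,(\Phi-Q)\,dX+o(\varepsilon).$$
Substituting (25) produces four integrals.

- We have $\int\theta\Phi=I+o(\varepsilon)$. This is because $\Phi^\sharp-\Phi$ is the derivative of a function of norm $O(\varepsilon)$.
- We have $\int\theta_+\Phi=0$. By (18) the product is integrable, so its Fourier transform is continuous, and that transform vanishes on $\xi<0$.
- We have $\int\theta Q=0$, because both factors are in $L^2$ with frequencies $\le0$.
- By (23), dominated convergence and Cauchy's formula,
$$\varepsilon^{-1}\Lambda^{-1/2}\int\theta_+Q\,dX\to c_0\int\frac{\theta_+(\sigma)}{2+i\sigma}\,d\sigma=2\pi c_0\,\theta_+(2i)=:c_*\ne0.$$

Thus $I_T=\lambda I+\lambda\varepsilon(c_*+o(1))$. Since $\varepsilon_T=(1+o(1))\lambda\varepsilon$, it follows that
$$(I/\varepsilon)_T=\lambda\,(c_*+o(1))\quad\text{as }T\to-\infty.$$
Integrating this contradicts the boundedness of $I/\varepsilon$. Hence (7) holds, and the proof is complete. ∎
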